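# On the value of multiple paths in hierarchical classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical classification rests on the belief that a known class hierarchy yields faster convergence than flat classification. We quantify this gain in a model where $K$ classes are drawn independently from a family of fixed dimension, a directed acyclic graph records all their inclusions without error, and $n\ge C\log^2K$ examples are observed with bounded label noise. Under the symmetric difference loss, every method that ignores the graph has worst-case regret at least of order $1/n$. With the graph, the minimax regret is $1/(n+K)$ up to a logarithmic factor. This holds for regular families of nonlinear polynomial classifiers in two or more dimensions, and for linear classifiers with balanced classes on smooth, positively curved convex domains in three or more dimensions. Each class is thus worth about as much as a fully labelled example. The rate is attained through $O(\log K)$ quadratic programs. For lines crossing a square, with $K\ge n$, the rate is instead $(nK)^{-1/2}$ up to logarithms. By contrast, inclusion constraints along a tree, however deep, cannot guarantee a rate faster than $1/n$.

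*Key words:* Directed acyclic graph, Generalization, Minimax rate, Rigidity, Structured learning

## 1 Introduction

In gene function prediction and document categorization, classes are numerous, labelled examples are scarce, and a hierarchy specifies which classes are contained in which. A basic question is how many labelled examples this knowledge can replace.

Many methods build a hierarchy into classification; see Cai and Hofmann (2004), Cesa-Bianchi, Gentile and Zaniboni (2006), and the comparison with flat classification in Babbar et al. (2013). Wang, Shen and Pan (2009) treated directed acyclic graphs (DAGs), in which a class may have several parents, by constraining the decision functions. For a chain of $K$ linear classes in a square, they bounded the regret of hierarchical $\psi$-learning by $\min(K,n^{1/2})n^{-1}\log n$, against $Kn^{-1}\log n$ for its flat counterpart, and attributed the gain to depth. These are two upper bounds, however. Because the loss is an average over classes, minimizing the training error class by class already gives $n^{-1}\log n$ for every $K$. A gain of more than a logarithm requires a rate faster than $1/n$.

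This article shows that such rates occur. Inclusion constraints along a tree never guarantee them. The complete multi-path hierarchy of $K$ random classes from a regular family, however, lowers the minimax regret to $1/(n+K)$, up to a logarithm. In particular, $O(\log^2K)$ noisy examples suffice to learn the $K$ classes with regret $O(K^{-1}\log K)$. Without the hierarchy this takes at least of order $K/\log K$ examples. We also revisit the square of Wang, Shen and Pan (2009), allowing its class boundaries to tilt. The rate there is $(nK)^{-1/2}$ up to logarithms, and without noise their own constraints attain it for the central classes.

The gain comes from pairs of classes whose boundaries nearly touch. The hierarchy tells whether such a pair is just nested or just crossing, and this ties the estimation errors of the two classes together. We prove that about $\log K$ such pairs per class force the $K$ errors to be nearly a smooth function of the class parameter. Only a bounded number of directions then remain to be learned from the examples, at each scale of accuracy.

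Several earlier ideas are related. Drawing tasks at random follows Baxter (2000). Balcan, Blum and Mansour (2013) learn from an ontology together with unlabelled data, and Liu et al. (2020) report empirical gains from hierarchies in few-shot learning. That an order relation can determine a geometry in dimension three or more, but not two, goes back to Zeeman (1964) and Alexandrov (1967). Finite-sample reconstruction has been studied for causal sets, using volume information (Madsen, 2026), and for ordinal embedding (Arias-Castro, 2017; Ellenberg and Jain, 2019). For geometric graphs on $K$ uniform points in the unit square, Dani et al. (2022) reach error $(K^{-1}\log K)^{1/2}$. These results do not give the classification rates above.

Section 2 sets up the model and Section 3 describes the method. Section 4 gives the rates, with examples, and Section 5 is a discussion. Assumptions and proofs are in the Appendices.

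## 2 Hierarchical classification

### 2.1 Classes and their hierarchy

The input $X$ takes values in a convex body $\mathcal X\subset\mathbb R^p$. Let $\phi(x)\in\mathbb R^q$ list the monomials of degree at most $d$, so that $d=1$ is linear learning and $d\ge2$ is learning with a polynomial kernel. A vector $a\in\mathbb R^q$ defines a decision function and a class,
$$f_a(x)=a\cdot\phi(x),\qquad A(a)=\{x\in\mathcal X:f_a(x)\ge0\}.$$
Let $S$ be the unit sphere of $\mathbb R^q$, $\sigma$ its uniform distribution, and $\Theta\subset S$ a known compact set with $\sigma(\Theta)>0$.

The class parameters $\mathbf a=(a_1,\dots,a_K)$ are drawn independently from a distribution $\Pi$ on $\Theta$. Fix $L\ge2$. Both $\Pi$ and the law of $X$ are unknown, with densities in $[1/L,L]$ relative to the uniform distributions on $\Theta$ and $\mathcal X$. The hierarchy is
$$G=\{(j,k):j\neq k,\ A(a_j)\subset A(a_k)\}.$$
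It is complete in the sense that $k$ is an ancestor of $j$ exactly when class $k$ contains class $j$. A classifier satisfies the *inclusion constraints* of a graph if each fitted class is contained in the fitted classes of its ancestors.

Given $\mathbf a$, the training sample consists of $n$ independent copies of $(X,Y)$, with $Y\in\{-1,1\}^K$. For a fixed $\gamma\in(0,1/2]$ we assume
$$P\big(Y_{(j)}=\operatorname{sign}f_{a_j}(X)\mid X\big)\ge\tfrac12+\gamma,\qquad j=1,\dots,K,\tag{1}$$
where $\operatorname{sign}0=1$. The noise may be arbitrarily dependent across classes.

### 2.2 Generalization error

The symmetric difference loss is the fraction of the $K$ labels that are predicted wrongly. Its expectation is the generalization error $GE$, and the Bayesian regret $e$ is $GE$ minus that of the Bayes rule. By (1), fitted classes $\hat A_j$ satisfy
$$\frac{2\gamma}K\sum_jP\big(X\in\hat A_j\triangle A(a_j)\big)\le e\le\frac1K\sum_jP\big(X\in\hat A_j\triangle A(a_j)\big).\tag{2}$$

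Define $R(n,K)=\inf\sup Ee$. The infimum is over methods that see the sample and $G$. The supremum is over $\Pi$, the law of $X$ and the noise, and the expectation is over $\mathbf a$ and the sample. Define $R_0(n,K)$ likewise for methods that see the sample, with all its labels, but not $G$.

Throughout, $n,K\ge2$ and $\delta=K^{-1}\log K$. Positive constants $c,C$ depend only on $\mathcal X,d,\Theta,L,\gamma$ and may change from line to line. For $\mathbf v\in(\mathbb R^q)^K$ we write $\|\mathbf v\|_r=(K^{-1}\sum_j|v_j|^r)^{1/r}$.

## 3 Proposed method

### 3.1 Constraints from contacts

Suppose that $A(a)\subset A(b)$ and that the two decision boundaries touch at a single point. In regular cases, inclusion for nearby pairs is decided by the sign of a smooth function, such as $D(a,b)=\min_{x\in A(a)}f_b(x)$. Appendix A fixes finitely many such functions $D$, each with a compact set $O'$ of pairs on which it is used. For a given $D$, put $s_{jk}=1$ if the inclusion that it describes holds for $(a_j,a_k)$, and $s_{jk}=-1$ otherwise. These signs are read from $G$.

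Suppose $\mathbf g\in S^K$ estimates every $a_j$ to within $m$. Linearizing at $\mathbf g$ gives the polytope $\mathcal P(\mathbf g,m)$ of all $\mathbf u\in(\mathbb R^q)^K$ such that
$$|u_j-g_j|_\infty\le m,\qquad|g_j\cdot(u_j-g_j)|\le m^2,$$
$$s_{jk}\{D+\nabla_1D\cdot(u_j-g_j)+\nabla_2D\cdot(u_k-g_k)\}\ge-C_0m^2.\tag{3}$$
Here $D$ and its gradients on the sphere are evaluated at $(g_j,g_k)$, and (3) is imposed for each $D$ and all $j\ne k$ with $(g_j,g_k)\in O'$. The constant $C_0$ bounds the Taylor remainder. Both inclusions and non-inclusions enter (3).

### 3.2 Implementation

Split the sample into $1+\lceil\log_2K\rceil$ batches of equal size. The constants $M_0,C_*$ and the two finite sets below do not depend on $n$ or $K$; they are chosen in Appendix B.

**Algorithm 1** (Shift and project)

**Step 1.** (Initialization) On the first batch, let $g_j$ minimize the training error of class $j$ over a fixed finite net of $\Theta$. Classes with the same $g_j$ form a group. Let $\mathcal Z$ consist of the vectors $\mathbf z$ that are constant on each group, with values in a fixed finite subset of $\mathbb R^q$. Set $M=M_0$.

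**Step 2.** (Iteration) Let $\operatorname{proj}$ be the Euclidean projection on $\mathcal P(\mathbf g,M^{3/5})$ and put $\mathbf g'=\operatorname{proj}\mathbf g$. Form the candidates $\mathbf u=\operatorname{proj}(\mathbf g'-M\mathbf z)$, $\mathbf z\in\mathcal Z$. On a fresh batch, estimate each $GE(\mathbf u)-GE(\mathbf g')$ by a median of means. Take the candidate with the smallest estimate, set $g_j=u_j/|u_j|$, and halve $M$.

**Step 3.** (Stopping rule) Repeat Step 2 until $M\le C_*\delta$ or the polytope is empty, and return $\mathbf g$.

The size of $\mathcal Z$ is bounded. The algorithm therefore solves $O(\log K)$ convex quadratic programs, each with $O(K)$ variables and $O(K^2)$ constraints. Successive halving by local selection is in the spirit of Le Cam (1973).

## 4 Statistical learning theory

### 4.1 Rates with multiple paths and with trees

**Theorem 1** *Under Assumptions A and B in Appendix A,*
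$$\frac cn\le R_0(n,K)\le\frac{C\log n}n .$$
*If moreover $n\ge C\log^2K$, then*
$$\frac c{n+K}\le R(n,K)\le\frac{C\log(n+K)}{n+K}.$$
*For $K\ge n$ the upper bound is attained by Algorithm 1. The lower bounds hold even if the labels are noiseless and $\Pi$ and the law of $X$ are known.*

The next result concerns trees, and applies to every configuration of classes, random or not. Let $\mathcal F$ be a convex set of polynomials that contains a nonzero root function, nonnegative on $\mathcal X$.

**Theorem 2** *Let $K$ classes from $\mathcal F$, with probabilities in $(0,1)$, satisfy the inclusion constraints of a tree. Let $\kappa$ be the fraction of them with probability at most $1-1/n$, and let the labels be noiseless.*

*(a) There is a classifier from $\mathcal F$ that satisfies the constraints and makes no training error, yet has expected error at least $1/(8n)$ on each class of probability at most $1-1/n$.*

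*(b) Every method has expected regret at least $\kappa/(11n)$ for some classes from $\mathcal F$ that satisfy the same constraints, each differing from the given class by probability at most $1/(2n)$.*

### 4.2 Theoretical examples

**Linear learning:** Let $d=1$ and $p\ge3$, and let $\mathcal X$ have a smooth boundary of positive curvature. Fix $\rho_0\in(0,1/2)$ and let $\Theta$ consist of the halfspaces that contain between $\rho_0$ and $1-\rho_0$ of the volume of $\mathcal X$.

**Nonlinear learning:** Let $d\ge2$ and $p\ge2$, and let $\mathcal X$ be any convex body. Call a polynomial regular if it is irreducible of degree $d$, has a zero in the interior of $\mathcal X$, and has no singular zero in $\mathcal X$. This is an open condition, and it holds for almost every polynomial with an interior zero. Let $\Theta$ be any closed cap of $S$, of positive radius, consisting of regular polynomials.

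**Corollary 1** *Assumptions A and B, and hence the conclusions of Theorem 1, hold in both examples.*

**Linear learning in the plane:** Let $\mathcal X=[0,1]^2$, and let class $j$ have the decision function
$$x_1-(1-x_2)u_j-x_2w_j .$$
The pairs $(u_j,w_j)$ are independent, with a common density in $[1/L,L]$ on $[0,1]^2$. This is the linear example of Wang, Shen and Pan (2009), with the vertical boundaries replaced by random lines from the bottom side to the top side. Class $j$ is contained in class $k$ exactly when $u_j\ge u_k$ and $w_j\ge w_k$. In this family the inclusion constraints coincide with their linear constraints, which order the decision functions on $\mathcal X$.

**Theorem 3** *In the planar example, suppose $C\log^2K\le n\le K$.*

*(a) Under (1), $\ c\,(nK)^{-1/2}\le R(n,K)\le C(nK)^{-1/2}\log^2K$.*

*(b) With noiseless labels, the following holds with probability at least $1-C/K$. Every classifier of this form that satisfies the inclusion constraints of $G$ and makes no training error has error at most $C(nK)^{-1/2}\log^2K$ on every class with $(u_j,w_j)\in[1/4,3/4]^2$.*

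Theorems 2(a) and 3(b) isolate the role of multiple paths. If each class keeps only one of its parents, a constrained fit can have error of order $1/n$. If all parents are kept, every constrained fit does better on the central classes once $K\gg n\log^4K$.

## 5 Discussion

Under the stated assumptions, a complete multi-path hierarchy on $K$ classes carries as much information as about $K$ labelled examples. The gain appears when the classes outnumber the examples. Its size depends on the geometry of contacts. If the contact point can move along a class boundary, the hierarchy leaves boundedly many directions to be learned. In the planar example a contact occurs only at an end of a line, and the hierarchy leaves two increasing functions undetermined.

The results have limits. The dimension and degree are fixed, and the constants, including the size of $\mathcal Z$, may be very large. The upper and lower bounds differ by logarithms. The hierarchy must be complete and correct, and Theorem 1 uses its non-inclusions. We do not know whether inclusion constraints alone attain the rate of Theorem 1, nor the rate for the Gaussian kernel.

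## Appendix A: Technical Assumptions and a Rigidity Theorem

**Assumption A.** (Regular boundaries) For all $a\in\Theta$, $b\in S$ and $t>0$,
$$\operatorname{vol}\{x\in\mathcal X:|f_a(x)|\le t\}\le Ct,\qquad\operatorname{vol}\big(A(a)\triangle A(b)\big)\ge c|a-b|.$$

A *chart* is an open set $O\subset S\times S$ with a smooth function $D$ on it, such that one specified inclusion, $A(a)\subset A(b)$ or its reverse, holds on $O$ exactly when $D(a,b)\ge0$.

**Assumption B.** (Moving contacts) For every $a\in\Theta$ and every unit vector $\beta\perp a$, there are a point $b$ in the interior of $\Theta$ and a chart containing $(a,b)$ such that:

(B1) at $(a,b)$, we have $D=0$, $\beta\cdot\nabla_1D\ne0$ and $\nabla_2D\neq0$;

(B2) the unit vector $\omega=\nabla_1D/|\nabla_1D|$, as a function on the hypersurface $\{b':D(a,b')=0\}$, has nonzero derivative at $b$.

We use repeatedly the following consequence of the implicit function theorem: the image of a smooth, compactly supported density under a submersion is again a smooth, compactly supported density.

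Shrink each chart so that, throughout $O$, the second argument lies in $\Theta$, $\nabla_1D\ne0$, and $b\mapsto(D,\omega_i)$ is a submersion for one coordinate $\omega_i$ of $\omega$. Take a smooth weight $\chi\ge0$ with compact support in $O$, positive at the pair given by Assumption B, such that $\beta\cdot\nabla_1D$ has constant sign on its support. Let $O'\subset O$ be a compact neighborhood of this support. Define
$$k_t^+=t^{-1}\chi\,I(0\le D\le t),\qquad k_t^-=t^{-1}\chi\,I(-t\le D<0).$$
The maps $(a,b)\mapsto(a,D)$ and $(a,b)\mapsto(b,D)$ are submersions. Hence the integrals of $k_t^\pm$ in either variable are at most $C$, and
$$N(a)=\lim_{t\to0}\int k_t^\pm(a,b)\nabla_1D(a,b)\,d\sigma(b)$$
exists uniformly in $a$, is smooth, and is the same for both signs. At the original point, $\beta\cdot N(a)\neq0$.

By compactness we can fix finitely many charts, indexed by $l$, such that $a$ and the vectors $N_l(a)$ span $\mathbb R^q$ for every $a\in\Theta$. Inverting $aa^T+\sum_lN_lN_l^T$ gives bounded Lipschitz functions $\Lambda_l$ on $\Theta$ with
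$$v=(a\cdot v)\Lambda_0(a)+\sum_{l\ge1}(N_l(a)\cdot v)\Lambda_l(a),\qquad v\in\mathbb R^q.\tag{4}$$

Call $\mathbf v$ *$\xi$-admissible* if $|a_j\cdot v_j|\le\xi$ for all $j$ and, for each chart and all $j\ne k$ with $\chi(a_j,a_k)>0$,
$$s_{jk}\{D+\nabla_1D\cdot v_j+\nabla_2D\cdot v_k\}\ge-\xi,\tag{5}$$
where $D$ and its gradients are evaluated at $(a_j,a_k)$.

**Theorem 4** *Under Assumption B, for each $\eta\in(0,1/2]$ there is $C_\eta$ such that, with probability at least $1-C_\eta/K$, the following hold for all $\xi\ge0$ and all $\xi$-admissible $\mathbf v$.*

*(a) There is $F:\Theta\to\mathbb R^q$, with supremum norm and Lipschitz constant at most $C_\eta\|\mathbf v\|_1$, such that*
$$\big\|\mathbf v-(F(a_j))_j\big\|_2\le\eta\|\mathbf v\|_2+C_\eta(\delta+\xi).$$

*(b) For $C\delta\le t\le c$, we have $\max_j|v_j|\le C(t+\xi+t^{-1/2}\|\mathbf v\|_2)$.*

## Appendix B: Technical Proofs

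Besides Bernstein's inequality, we use the following results.

**(T1)** (Vapnik, 1998) For a fixed Vapnik–Chervonenkis (VC) class and $K$ i.i.d. points, with probability at least $1-K^{-2}$ every set in the class, of probability $P$, contains between $KP/2-C\log K$ and $2KP+C\log K$ of the points.

**(T2)** (Oliveira, 2010, Lemma 1 and the remark following it) Let $y_1,\dots,y_K$ be i.i.d. in a separable Hilbert space, with $|y_1|^2\le B$ and $\|Ey_1\otimes y_1\|\le\lambda$. Then $\|K^{-1}\sum_k y_k\otimes y_k\|\le C(\lambda+B\delta)$ with probability at least $1-K^{-3}$.

**(T3)** (de la Peña and Montgomery-Smith, 1995) Let the $a_j$ be independent, $(a_j')$ an independent copy, and $H_{jk}$ functions with values in a normed space. Then
$$P\Big(\Big\|\sum_{j\ne k}H_{jk}(a_j,a_k)\Big\|\ge s\Big)\le CP\Big(C\Big\|\sum_{j\ne k}H_{jk}(a_j,a_k')\Big\|\ge s\Big).$$

**(T4)** (see Lugosi and Mendelson, 2019) From $n'\ge C\log K$ i.i.d. observations with variance $s^2$, a median of means estimates the mean within $Cs(\log K/n')^{1/2}$ with probability at least $1-K^{-3}$.

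**(T5)** (Massart and Nédélec, 2006) Under (1), minimizing the training error over a fixed VC class containing the Bayes rule has expected regret at most $Cn^{-1}\log n$.

In the upper bounds involving $G$ we may assume that $K$ is large.

**Lemma 1** *Fix a chart and a smooth function $\psi$ on it. As $t\to0$, the operators $\mathcal T_t^\pm$ on $L^2(\sigma)$ with kernels $\psi k_t^\pm$ converge in operator norm to the same compact operator.*

**Proof of Lemma 1:** The argument resembles the velocity averaging of Golse et al. (1988). By Schur's test the operators are uniformly bounded. On smooth functions they converge uniformly to a common limit, so they converge strongly to an operator $\mathcal T_0$.

Omit the sign. The kernel of $\mathcal T_t^*\mathcal T_t$ is $\int(\psi k_t)(a,b)(\psi k_t)(a,b')\,d\sigma(a)$. Fix $\zeta>0$. Split the integrand by a smooth cutoff in the angle between the lines spanned by $\omega(a,b)$ and $\omega(a,b')$. The angle is at most $2\zeta$ in the first part and at least $\zeta$ in the second.

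In the first part, for fixed $(a,b)$, the coordinate $\omega_i(a,b')$ is confined to two intervals of length $C\zeta$. The pair $(D,\omega_i)$ has a bounded density under $\chi\,d\sigma(b')$, uniformly in $a$. The integral over $b'$ is therefore at most $C\zeta k_t(a,b)$. By symmetry and Schur's test, this part has norm at most $C\zeta$.

In the second part, $(a,b,b')\mapsto(b,b',D(a,b),D(a,b'))$ is a submersion. The kernel is thus the average of a fixed smooth function of $(b,b',s,s')$ over $(s,s')$ in a square of side $t$. It is Lipschitz in $(b,b')$, uniformly in $t$.

Let $E$ be the orthogonal projection on functions constant on the cells of a finite partition of $S$. If the partition is fine enough, the two bounds give, for all small $t$,
$$\|\mathcal T_t(I-E)\|^2=\|(I-E)\mathcal T_t^*\mathcal T_t(I-E)\|\le C\zeta .$$
The same then holds for $\mathcal T_0$. Since $E$ has finite rank, $\mathcal T_tE\to\mathcal T_0E$ in norm. Letting $\zeta\to0$ completes the proof. $\square$

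**Lemma 2** *Let $t\ge\delta$. Suppose that a kernel $h$ satisfies $|h|\le C/t$, that the $\Pi$-integrals of $h^2$ in either variable are at most $C/t$, and that its operator norm on $L^2(\Pi)$ is at most $\eta$. With probability at least $1-CK^{-3}$, the matrix $K^{-1}(h(a_j,a_k))_{j,k}$ has norm at most $C(\eta+(\delta/t)^{1/2})$.*

**Proof of Lemma 2:** The diagonal has norm at most $C/(Kt)\le C(\delta/t)^{1/2}$. By (T3) it therefore suffices to bound $H=K^{-1}(h(a_j,a_k'))_{j,k}$.

Apply (T2) to $y_j=h(a_j,\cdot)\in L^2(\Pi)$. The matrix $V=K^{-1}(\langle y_j,y_k\rangle)_{j,k}$ has the same norm as $K^{-1}\sum_jy_j\otimes y_j$, so $\|V\|\le C(\eta^2+\delta/t)$.

Given $\mathbf a$, the vectors $z_k=K^{-1/2}(h(a_j,a_k'))_j$ are i.i.d. with $Ez_kz_k^T=V$, and $HH^T=K^{-1}\sum_kz_kz_k^T$. Bernstein's inequality, applied given $a_k'$, shows that $|z_k|^2\le C/t$ for all $k$ with probability at least $1-K^{-3}$. Setting $z_k$ to zero when this bound fails only decreases its second moment matrix. A second application of (T2) gives $\|H\|^2\le C(\eta^2+\delta/t)$. $\square$

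**Proof of Theorem 4:** Let $\pi=d\Pi/d\sigma$ and fix a chart. Put
$$T^\pm_{jk}=\frac{k_t^\pm(a_j,a_k)}{K\pi(a_k)}\,I(j\ne k),\qquad(B^\pm\mathbf v)_j=\sum_kT^\pm_{jk}\,\nabla_2D(a_j,a_k)\cdot v_k .$$
Each $T^\pm_{jk}$ is at most $C/(Kt)$. Suppose $C_\eta\delta\le t\le c_\eta$. By Bernstein's inequality, with probability at least $1-K^{-3}$, all row and column sums of $T^\pm$ are at most $C$, and
$$\Big|\sum_kT^\pm_{jk}\nabla_1D(a_j,a_k)-N(a_j)\Big|\le\eta\quad\text{for all }j.$$
If $T^\pm_{jk}>0$, then $s_{jk}=\pm1$ respectively, and $|D|\le t$. Multiplying (5) by $T^\pm_{jk}$ and summing over $k$ gives
$$\pm\{N(a_j)\cdot v_j+(B^\pm\mathbf v)_j\}\ge-C(t+\xi)-\eta|v_j|.\tag{6}$$
Thus the nested pairs bound $N(a_j)\cdot v_j$ from below, and the crossing pairs bound it from above.

For (b), the Cauchy–Schwarz inequality gives $|(B^\pm\mathbf v)_j|\le Ct^{-1/2}\|\mathbf v\|_2$. Insert (6), for all charts, in (4). With $\eta$ a small fixed constant, the term $C\eta|v_j|$ is absorbed on the left. A union bound over dyadic $t$ proves (b).

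For (a), take $t=C_\eta\delta$ with $(\delta/t)^{1/2}\le\eta$. A compact operator can be approximated in norm by operators with smooth kernels. By Lemma 1 there is thus a smooth $\mathbb R^q$-valued kernel $h_0$, depending on $\eta$ but not on $K$, such that both $k_t^\pm\nabla_2D-h_0$ have norm at most $\eta$ for large $K$. For large $K$ we also have $|h_0|\le t^{-1/2}$. Lemma 2 then applies to each component of $(k_t^\pm\nabla_2D-h_0)(a,b)/\pi(b)$, with constants free of $\eta$. For chart $l$ define
$$F_l(a)=-K^{-1}\sum_kh_0(a,a_k)\cdot v_k/\pi(a_k).$$
Its supremum norm and Lipschitz constant are at most $C_\eta\|\mathbf v\|_1$. The omitted diagonal of $T^\pm$ has norm at most $C/(Kt)\le C\eta$, so Lemma 2 gives
$$\big\|B^\pm\mathbf v+(F_l(a_j))_j\big\|_2\le C\eta\|\mathbf v\|_2 .$$
The same $F_l$ serves both signs. Hence (6) implies
$$\big\|(N_l(a_j)\cdot v_j-F_l(a_j))_j\big\|_2\le C\eta\|\mathbf v\|_2+C(t+\xi).$$
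Set $F=\sum_{l\ge1}F_l\Lambda_l$, apply (4), and replace $\eta$ by $\eta/C$. $\square$

**Proof of Theorem 1, upper bounds:** Applying (T5) to each class bounds $R_0$, and also bounds $R$ when $K\le n$. It remains to analyze Algorithm 1.

We choose a small $\tau$ first, then a small $M_0$ and a large $C_*$, and finally the constant in $n\ge C\log^2K$. The values in $\mathcal Z$ form a $\tau$-net of the ball of radius $C_\tau$, where $C_\tau$ is from Theorem 4. We work on the events of that theorem for $\eta=1/2$ and $\eta=\tau$. Since $|\phi(x)|\ge1$, (T1) lets us assume also that
$$\#\{j:|f_{a_j}(x)|\le t\}\le CK(t+\delta)\quad\text{for all }x\in\mathcal X,\ t\geq0.\tag{7}$$
We prove by induction that
$$\|\mathbf g-\mathbf a\|_2\le M,\qquad\max_j|g_j-a_j|\le m=M^{3/5}.\tag{8}$$
If the net in Step 1 is fine enough, then Bernstein's inequality, (2) and Assumption A give $\max_j|g_j-a_j|\le M_0$ with probability at least $1-K^{-2}$. This starts the induction.

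Suppose (8) holds with $C_*\delta<M\le M_0$. Taylor's formula and $g_j\cdot(a_j-g_j)=-|a_j-g_j|^2/2$ show that $\mathbf a\in\mathcal P=\mathcal P(\mathbf g,m)$. Let $\mathbf u\in\mathcal P$ and $\mathbf v=\mathbf u-\mathbf a$. Then $|v_j|\le Cm$, $|u_j|=1+O(m^2)$ and $a_j\cdot v_j=O(m^2)$. Every pair in (5) occurs in (3), and the expressions in braces differ by $O(m^2)$. So $\mathbf v$ is $\xi$-admissible with $\xi=CM^{6/5}$. The choice of $M_0$ and $C_*$ makes $(\delta+\xi)/M$ as small as we wish.

Theorem 4(a) with $\eta=1/2$ gives $\|\mathbf v\|_2\le C(\|\mathbf v\|_1+\delta+\xi)$. The classifiers $u_j$ and $a_j$ can disagree at $x$ only if $|f_{a_j}(x)|\le C|v_j|$. With (2) and Assumption A, these facts yield
$$c\|\mathbf v\|_2-C(\delta+\xi)\le e(\mathbf u)\le C\|\mathbf v\|_2.\tag{9}$$
The losses of $\mathbf u$ and $\mathbf a$ differ by at most $Q(X)=K^{-1}\sum_jI(|f_{a_j}(X)|\le C|v_j|)$. Expand $Q^2$, order each pair so that $|v_j|\le|v_k|$, and sum over $j$ by (7). This gives
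$$EQ(X)^2\le CK^{-1}\sum_k|v_k|(|v_k|+\delta)\le C(\|\mathbf v\|_2+\delta)^2.\tag{10}$$
By (9) and (10), the standard deviation of the excess loss is at most of the order of its mean plus $\delta+\xi$. This is why a small batch suffices at every scale.

Projection on $\mathcal P$ does not increase the distance to $\mathbf a$, so $\|\mathbf g'-\mathbf a\|_2\le M$. Apply Theorem 4(a) with $\eta=\tau$ to $\mathbf g'-\mathbf a$. The values $F(a_j)/M$ are bounded by $C_\tau$ and vary by at most $2C_\tau M_0\le\tau$ within a group. Hence some $\mathbf z\in\mathcal Z$ satisfies
$$\|\mathbf g'-M\mathbf z-\mathbf a\|_2\le3\tau M+C_\tau(\delta+\xi)\le4\tau M.$$
By (9), the corresponding candidate has regret at most $C\tau M$.

All candidates lie within $(1+C_\tau)M$ of $\mathbf a$, and they are independent of the fresh batch given $\mathbf a$. By (10) and (T4), all the estimates in Step 2 are accurate to $\tau M$ with probability at least $1-CK^{-3}$. The selected $\mathbf u$ therefore has $e(\mathbf u)\le C\tau M$, and (9) gives
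$$\|\mathbf u-\mathbf a\|_2\le C(\tau M+\delta+\xi)\le M/4,$$
because this $C$ does not depend on $\tau$. Theorem 4(b) with $t=M^{2/3}$ gives $\max_j|u_j-a_j|\le CM^{2/3}$. Normalization moves each $u_j$ by at most $CM^{6/5}$. For small $M_0$, (8) thus holds with $M/2$ in place of $M$.

There are at most $\lceil\log_2K\rceil$ iterations. At the end $e\le C\delta$ with probability at least $1-C/K$, and so $Ee\le C\delta$. $\square$

**Proof of Theorem 1, lower bounds:** Let the labels be noiseless. Fix $j$, and condition on the inputs and on $a_k$, $k\ne j$. The sample and $G$ depend on $a_j$ only through its membership in the sets
$$\{a:f_a(X_i)\ge0\},\qquad\{a:f_a\ge0\text{ on }A(a_k)\},\qquad\{a:f_a<0\text{ on }\mathcal X\setminus A(a_k)\}.$$
These are fewer than $n+2K$ convex cones.

Let $(a,a')$ be a uniformly random pair of points of $S$ at angle $t$. A convex cone meets a great circle in an arc or a null set. Conditioning on the great circle through the pair shows that the cone contains exactly one of the two points with probability at most $t$. For small $t$, both points lie in $\Theta$ with probability at least $\sigma(\Theta)/2$.

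Take $t=c/(n+K)$. With probability at least $\sigma(\Theta)/4$, the two points lie in $\Theta$ and produce the same data. By Assumption A, the errors of any method at $a$ and at $a'$ then sum to at least $ct$. Each point has law $\sigma$, and $d\Pi/d\sigma\ge c$ on $\Theta$. The expected error on class $j$ is therefore at least $c/(n+K)$.

Without $G$ only the first $n$ cones remain, and we may take $t=c/n$. $\square$

**Proof of Theorem 2:** Let $A_j$ be the classes and $P_j$ their probabilities. Along the segment from the decision function of a child to that of its parent, the classes increase. No polynomial on the segment is identically zero, so their probabilities vary continuously.

For $P_j<t\le1$, the path from $j$ to the root has a unique edge whose child has probability less than $t$ and whose parent has probability at least $t$. Let $A_j(t)$ be the first class of probability $t$ on that segment, and put $A_j(t)=A_j(1)$ for $t>1$. These sets contain $A_j$ and increase with $t$. If $k$ is the parent of $j$, then
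$$A_j(t)\subset A_k\ \text{ for }t\le P_k,\qquad A_j(t)=A_k(t)\ \text{ for }t>P_k.\tag{11}$$
Put $h=1/(4n)$.

(a) Fit $A_j(t)$, where $t$ is the largest multiple of $h$ in $(P_j,1]$ such that $A_j(t)\setminus A_j$ contains no training input. Fit $A_j$ if there is no such $t$. There is no training error, and (11) shows that the constraints hold. If $P_j\le1-1/n$, the error is at least $h$ with probability at least $(1-2h)^n\ge1/2$.

(b) Let $t_j$ be the smallest multiple of $h$ exceeding $P_j$. Group the classes that have the same $t_j$ and the same edge defining $A_j(t_j)$. Give each group an independent fair bit $\epsilon\in\{0,1\}$, and replace $A_j$ by $A_j(t_j+\epsilon h)$. A child $j$ and its parent $k$ either share a group or have $t_k\ge t_j+h$. By (11), the constraints hold for all values of the bits.

One bit affects the labels only on a set of probability at most $h$. If the sample misses that set, the bit is still fair given the data. As in Assouad (1983), each class with $P_j\le1-1/n$ therefore has average error at least $(h/2)(1-h)^n\ge1/(11n)$. $\square$

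**Proof of Theorem 3:** Write $\ell=\log K$ and $\varepsilon=C_1\ell^2(nK)^{-1/2}$, with $C_1$ large. Then $K\varepsilon\ge C_1\ell^2$, and $\varepsilon\ell\to0$ as $K\to\infty$. We work on the event (T1) for the points $(u_j,w_j)$ and axis-parallel rectangles. Fix a small $c_1$. Every rectangle in the unit square with sides $c_1\varepsilon$ and $h=C\ell/(K\varepsilon)$ then contains a class. Moreover,
$$\frac\varepsilon{\varepsilon+h}\ge\frac{C_2\ell^2}n,\tag{12}$$
where $C_2$ is as large as we wish if $C_1$ and $n/\ell^2$ are large.

Put $t(x,w)=(x_1-x_2w)/(1-x_2)$, and consider the strip $1/20\le x_2\le1/10$. There $x$ belongs to the class $(u,w)$ exactly when $t(x,w)\ge u$, and
$$|t(x,w)-t(x,w')|\le|w-w'|/9.\tag{13}$$
Let $J\subset[0,1]$ be an interval of length $\mu$. Let $W\subset[0,1]$ be finite, with every point of some interval of length $\rho$ within $h'$ of $W$. Then
$$P\big(X\text{ is in the strip, and }t(X,w)\in J\text{ for some }w\in W\big)\ge c\rho\mu/(\mu+h').\tag{14}$$
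Indeed, for fixed $x_2$, the coordinate $x_1$ ranges over the intervals $(1-x_2)J+x_2w$. Dilated about their centers by the factor $1+h'/\mu$, they cover an interval of length $x_2\rho$. The dilation multiplies the measure of their union by at most that factor.

We give the arguments for $u_j$. Those for $w_j$ follow by reflecting the square.

*Part (b).* Let $r=\lceil\log_2K\rceil$ and $\rho=1/(4r)$. We may assume $h\le\rho$ and $2\varepsilon\le\rho$. Let $(u_j',w_j')\in[0,1]^2$ be a constrained fit without training error. Let $M_s$ be its largest coordinate error among the classes in the square $[s\rho,1-s\rho]^2$.

Take $j$ in square $s+1$. The classes $k$ in $[u_j,u_j+\varepsilon]\times[w_j,w_j+\rho]$ lie in square $s$ and are contained in class $j$, so $u_j'\le u_k'$. By (12) and (14), with probability at least $1-K^{-3}$ some training input $x$ in the strip has $t(x,w_k)\in[u_j+\varepsilon,u_j+2\varepsilon]$ for one of these $k$. This event does not depend on the fit. The point $x$ belongs to class $k$, so (13) gives
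$$u_j'\le u_k'\le t(x,w_k')\le u_j+2\varepsilon+M_s/9 .$$
The classes in $[u_j-\varepsilon,u_j]\times[w_j-\rho,w_j]$, with $J=[u_j-2\varepsilon,u_j-\varepsilon)$, give the matching lower bound. Hence $M_{s+1}\le M_s/9+2\varepsilon$. Since $M_0\le1$, we obtain $M_r\le9^{-r}+3\varepsilon\le4\varepsilon$.

*Part (a), upper bound.* Split the sample as in Section 3.2. A classwise fit on the first batch estimates all coordinates within $M=2^{-7}$, with probability at least $1-K^{-2}$. Call $k$ a *partner* of $j$ if:

- one of the two classes contains the other, with at most $K\varepsilon$ classes between them; and
- the initial estimate of $w_k$ lies in $[0.1,0.9]$ and differs from that of $w_j$ by at least $0.1$.

The classes between $j$ and $k$ are those in the rectangle that they span. By (T1), partners therefore satisfy $|u_k-u_j|\le C_3\varepsilon$, with $C_3\ge1$. Conversely, let $u_j\in[\varepsilon,1-\varepsilon]$. If $w_j\le1/2$, every class in $[u_j,u_j+c_1\varepsilon]\times[0.7,0.8]$ is a partner of $j$. If $w_j>1/2$, the same is true of $[u_j-c_1\varepsilon,u_j]\times[0.2,0.3]$.

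Suppose all coordinates lying in $[\varepsilon,1-\varepsilon]$ have estimates accurate to $M\ge72C_3\varepsilon$. Partition $[0,1]$ into intervals $J$ of length $M/8$, and take a fresh batch. For each $j$ and $J$, an example in the strip votes if $t(x,\hat w_k)\in J$ for some partner $k$ of $j$. Its vote is its label for the first such $k$.

Let $u_j\in[\varepsilon,1-\varepsilon]$. By (12), and (14) with $h'=h+M$, every $J$ receives at least a large multiple of $\ell$ votes, except with probability $K^{-5}$. By (13), $t(x,w_k)-u_k$ and $t(x,\hat w_k)-u_j$ differ by at most $M/9+M/72=M/8$. So by (1), again except with probability $K^{-5}$, the majority is positive if $J$ lies above $u_j+M/8$ and negative if $J$ lies below $u_j-M/8$. The total length of the intervals with a negative majority then estimates $u_j$ within $M/4$.

Halve $M$ and repeat until $M<72C_3\varepsilon$. The total failure probability is at most $C/K$. The classes with a coordinate outside $[\varepsilon,1-\varepsilon]$ form an expected fraction at most $C\varepsilon$. Hence $Ee\le C\varepsilon$.

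*Part (a), lower bound.* Let $X$ be uniform and the labels noiseless. Partition $[0,1]$ into intervals of length $\mu=1/\lceil4(nK)^{1/2}\rceil$, each with an independent fair bit. Define an increasing bijection $\Psi$ of $[0,1]$ that maps each interval to itself. It is the identity there if the bit is $0$, and has slopes $3/2$ and $1/2$ on the two halves if the bit is $1$. Let $(u_j,w_j)=(\Psi(U_j),W_j)$, with $(U_j,W_j)$ uniform on the square. The density lies in $[2/3,2]$, and $G$ does not depend on the bits.

Reveal all $(U_k,W_k)$ to the method. Flipping the bit of the interval containing $U_j$ changes the data only if an input falls between the two versions of a class with $U_k$ in that interval. Given $U_j$, this has probability at most $n\mu(1+K\mu)\le1/2$. The two versions of class $j$ differ by an area whose mean over $U_j$ is $\mu/16$. The average error on class $j$ is therefore at least $\mu/64$. $\square$

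## Appendix C: Verification of Assumptions in Section 4.2

In both examples $f_a$ is irreducible of degree $d$, and its zeros in the interior of $\mathcal X$ form a smooth hypersurface. Coprime polynomials have no common hypersurface of zeros. Hence a polynomial of degree at most $d$ that vanishes on this hypersurface is a scalar multiple of $f_a$.

**Assumption A.** By compactness, $|\nabla f_a|\ge c$ wherever $|f_a|\le c$ on $\mathcal X$. This gives the first inequality.

Suppose the second fails along a sequence $(a_i,b_i)\to(a,b)$. If $b\neq a$, then $A(a)$ and $A(b)$ agree almost everywhere. So $f_b$ vanishes on the hypersurface and has the sign of $f_a$, which forces $b=a$. If $b=a$, we may assume $(b_i-a_i)/|b_i-a_i|\to\beta\perp a$. There is an interior zero $z$ of $f_a$ with $f_\beta(z)\ne0$. Near $z$ the two boundaries are at least $c|a_i-b_i|$ apart, a contradiction.

**Assumption B.** Fix $a$ and $\beta$. Let $\Gamma$ be the zero set of $f_a$ on the boundary of $\mathcal X$ in the linear case, and in the interior of $\mathcal X$ in the nonlinear case. It is a smooth manifold of dimension $p-2$ or $p-1$ respectively, and this dimension is positive. The polynomial $f_\beta$ does not vanish identically on $\Gamma$; in the linear case this is because $\Gamma$ affinely spans the hyperplane $f_a=0$.

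We choose $z\in\Gamma$ with $f_\beta(z)\neq0$, and a polynomial $f_h\ge0$ on $\mathcal X$ that vanishes there only at $z$. We arrange that $b=(a\pm th)/|a\pm th|$ lies in the interior of $\Theta$, for a small $t>0$ and one choice of sign.

*Linear learning.* Take any such $z$, and let $f_h$ be the supporting affine function at $z$ with unit gradient. One sign strictly increases the volume of the class and the other strictly decreases it, so one of them works.

*Nonlinear learning.* Take $f_h=|x-z|^2+g(x)$, where $g$ has degree at most $d$ and vanishes with its gradient at $z$. Let $g$ be so small that $f_h\ge|x-z|^2/2$ on a neighborhood of $\mathcal X$. If $a$ is interior to $\Theta$, then $g=0$ works.

Otherwise we need $\nu\cdot h\ne0$, where $\nu$ is the normal to the cap at $a$. Regard $\nu$ as a linear functional on polynomials. If no choice worked, $\nu$ would annihilate all polynomials vanishing with their gradient at $z$, for infinitely many $z$. The form $(y_0,y)\mapsto\nu((y_0+y\cdot x)^d)$ would then vanish on infinitely many hyperplanes $y_0+y\cdot z=0$, and hence identically. The $d$-th powers of affine functions span the polynomials of degree at most $d$, so $\nu=0$, a contradiction.

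For the plus sign, define $D(a',b')=\min_{x\in A(a')}f_{b'}(x)$. For the minus sign, exchange the roles of $a'$ and $b'$. The corresponding inclusion holds exactly when $D\ge0$.

At $(a,b)$ the minimum is $0$ and is attained only at $z$. The active constraints are the class boundary and, in the linear case, the boundary of $\mathcal X$. Their gradients are independent and their multipliers are positive. The Hessian of the Lagrangian is positive definite on their common tangent space, by the curvature of $\mathcal X$ or by the choice of $f_h$. The implicit function theorem therefore continues the minimizer and its multipliers smoothly (Fiacco, 1976). By compactness, the global minimizers for nearby pairs lie near $z$, so they coincide with this solution.

Thus $D$ is smooth near $(a,b)$. Differentiating the Lagrangian shows that $\nabla_1D$ and $\nabla_2D$ are nonzero multiples of $\phi(z)$. Since $\beta\cdot\phi(z)=f_\beta(z)\ne0$, (B1) holds.

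Finally, move $z$ along a curve $z(s)$ in $\Gamma$ with nonzero velocity. Use the supporting function at $z(s)$ in the linear case, and the translate $f_h(\cdot-z(s)+z)$ in the nonlinear case. This gives a smooth curve $b(s)$ with $D(a,b(s))=0$ and $\omega=\pm\phi(z(s))/|\phi(z(s))|$. Because $\phi(x)$ contains $1$ and $x$, this unit vector has nonzero derivative. This proves (B2), and with it Corollary 1. $\square$
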